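# Is Blob Reconstruction Easy Beyond Level-1? Optimal Quartet Algorithms for Outer-Labeled Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai and Molloy recently showed that level-1 blobs can be reconstructed by sorting once the tree of blobs is known. Their experiments single out the tree of blobs and hybrid ancestry as the difficult parts of network inference. We study these problems for binary outer-labeled planar networks of *any* level, where a query returns the quartets displayed on four of the $n$ taxa.

We find the tree of blobs and all its circular orders together in expected $O(n\log n)$ time and queries, which is optimal. If one taxon without hybrid ancestry is known, $O(n\log n)$ further queries determine all displayed quartets, and a planar network displaying exactly those quartets. If no such taxon is known, this task takes $\Theta(n\log n+n\min\{\ell,n\})$ queries at level $\ell$.

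The last two results use a structure theorem for all binary networks, planar or not: their sets of treelike quartets are characterized by a pairwise condition on partial splits. It also shows that a five-taxon test detects exactly the taxa whose hybrid ancestry these quartets force. Under the network multispecies coalescent with generic parameters, our algorithms are statistically consistent if the non-displayed quartet of every non-treelike four-taxon set is the least likely one. We prove this condition for planar networks in which every edge leaving a hybrid is a cut edge or has length at least $\ln(3/2)$.

**Keywords and phrases** Phylogenetic Networks, Tree of Blobs, Circular Orders, Quartets, Query Complexity

## 1 Introduction

Species that exchange genes are related by a network, and the network multispecies coalescent (NMSC) describes the gene trees that the network produces. Widely used methods under this model, such as SNaQ [21] and NANUQ+ [4], work from the frequencies of four-taxon gene trees. They assume that the network is level-1, so that no two cycles overlap. NANUQ+ first estimates the *tree of blobs* (TOB), in which each reticulate region is contracted to a vertex, and then resolves each blob.

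Dai and Molloy [11] showed that the second step is easy. Given the TOB, their method NetCS finds the hybrid of each level-1 blob by voting and its circular order by sorting, and it needs only $O(n\log n)$ four-taxon subsets. In their simulations, accuracy fell when the TOB had to be estimated, and none of the tested end-to-end pipelines reliably predicted which species have hybrid ancestry.

Several methods estimate the TOB [3, 10, 18]. In the query model, Frohn et al. [12] reconstruct level-1 networks with $O(n\log n)$ queries in $O(n^2)$ time, and the TOB of a network of any level with $O(n^3)$ queries and time. Keijsper and Pendavingh [17] fit circular orders to dense sets of quartets by linear algebra.

For the structure of blobs beyond level-1, the known results mainly concern identifiability. Rhodes et al. [19] proved that the circular order of an outer-labeled planar blob is determined by the quartets on all choices of four of its blocks. Holtgrefe et al. [14] determined what displayed quartets reveal about outer-labeled planar networks that are galled and level-2. Allman et al. [1] proved identifiability for a class of galled tree-child networks.

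This leaves three questions. Does sorting still work when cycles overlap? Does it need the TOB? What do quartets say about hybrid ancestry, and at what cost? We give the following answers for binary networks, writing *planar* for outer-labeled planar.

- For planar networks of any level, the TOB and all circular orders can be found in optimal expected time $O(n\log n)$ (Theorem 1). The network need not be galled or tree-child.
- We characterize the sets of treelike quartets of all networks, and those of planar networks (Theorem 2). This extends Buneman's characterization of trees by pairwise compatible splits [8].
- Given one taxon without hybrid ancestry, a planar network can be reconstructed, up to having the same displayed quartets, with expected $O(n\log n)$ queries (Theorem 3).
- In any network, treelike quartets force a taxon to have hybrid ancestry if and only if five taxa witness this (Theorem 4). For planar level-$\ell$ networks with $15\le\ell\le n$, deciding it takes $\Omega(n\ell)$ queries even when the TOB is given. This yields the tight cost of reconstruction without an outgroup (Theorem 5).

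Section 2 gives the background. Section 3 presents the results and their consequences under the NMSC, and Section 4 concludes. The lemmas are proved in Appendix A.

## 2 Background

**Phylogenetic Networks.** A *network* $N$ on a set $S$ of $n\ge4$ taxa is a rooted directed acyclic graph with leaf set $S$. All networks are binary. The root has out-degree 2, leaves have in-degree 1, and every other vertex has either one parent and two children or two parents and one child. Vertices of the last kind are *hybrids*, and the edges entering them are *reticulation edges*.

The lowest stable ancestor $\mathrm{LSA}(Y)$ is the lowest vertex lying on all directed paths from the root to $Y\subseteq S$. We assume that the root is $\mathrm{LSA}(S)$. A taxon has *hybrid ancestry* if it is below a hybrid. An *outgroup* is a leaf whose parent is the root.

**Blobs and Blocks.** A *blob* is a maximal connected subgraph without cut edges. The network is *level-$\ell$* if no blob has more than $\ell$ hybrids. The TOB is obtained by contracting blobs, forgetting directions and suppressing degree-2 vertices. Deleting an inner vertex of a tree partitions the taxa into its *blocks*. Deleting an edge gives a *split* $A|B$, with *sides* $A$ and $B$.

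**Quartets and Queries.** Keeping one parent for each hybrid, and then pruning, unrooting and suppressing degree-2 vertices, gives a *displayed tree*. Its restrictions to four taxa are *displayed quartets*. A *query* takes four taxa and returns all quartets displayed on them. If $ab|cd$ is the only one, the set is *treelike* and $ab|cd$ is a *quarnet-split*. We use two known facts.

**(F1)** [19, Lemma 5.1] The quartet $ab|cd$ is a quarnet-split if and only if the union of the directed paths from $\mathrm{LSA}(\{a,b,c,d\})$ to these four taxa has a cut edge separating $a,b$ from $c,d$.

**(F2)** [16; see 12, Lemma 1] A split $A|B$ with $|A|,|B|\ge2$ belongs to the TOB if and only if every $aa'|bb'$ with $a,a'\in A$ and $b,b'\in B$ is a quarnet-split.

Fact (F2) is stated in [12] for networks whose 2-blobs have been suppressed, which changes neither the TOB nor the displayed trees. It says that the TOB is the *strict consensus* of the displayed trees: its splits are those common to all of them.

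**Circular Orders.** An *arc* of a circular order $\sigma$ is a set of consecutive taxa. We say that $\sigma$ *fits* a set of trees if every side of every split is an arc. Equivalently, whenever $a,b,c,d$ occur in this order, no tree has the *crossing* quartet $ac|bd$. A network is *planar* if it can be drawn in a disk without crossings, with its leaves on the boundary. The root may lie anywhere.

**(F3)** [14, Proposition 2.9] The boundary order of a planar network fits its displayed trees.

The blocks of a blob are therefore arcs. Their order, up to rotation and reversal, is the *circular order* of the blob. Given a fitting order, the quarnet-splits determine all displayed quartets, because a non-treelike set displays exactly its two non-crossing quartets.

**Model and Data.** Under the NMSC, one lineage per taxon is traced toward the root. Each pair of lineages on the same edge coalesces at rate 1, and lineages choose parents independently at hybrids. The probability of an unrooted gene quartet is its *quartet concordance factor* (qCF).

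**(F4)** [2, Theorem 1] Outside a set of parameters of measure zero, the three qCFs of every non-treelike set are distinct, and $\mathbb P(ab|cd)\ne\mathbb P(ac|bd)=\mathbb P(ad|bc)$ for every quarnet-split $ab|cd$.

We call such parameters *generic*.

## 3 Methods

We first assume that queries are answered correctly at unit cost. Section 3.5 answers them from gene trees.

### 3.1 Circular Sorting Without a Tree of Blobs

The first algorithm solves a slightly more general problem.

- **Input:** Query access to the quartets of a nonempty set $\mathcal T$ of binary trees on $S$, fitted by an unknown circular order $\sigma$.
- **Output:** The strict consensus of $\mathcal T$ and the circular order of the blocks at each inner vertex.

For $Y\subseteq S$ with $|Y|\ge3$, let $B_Y$ be the strict consensus of the trees $T|_Y$. A *gap* of $Y$ is a pair of taxa that are consecutive in $\sigma|_Y$. A *corner* of an inner vertex of $B_Y$ is a pair of consecutive blocks. Each corner sits in one gap, and each edge *borders* the two gaps where its sides meet.

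In each $T\in\mathcal T$, a taxon $x\notin Y$ attaches to one edge of $T|_Y$. We say that $x$ *joins* a side $P$ of a split of $B_Y$ if $P\cup\{x\}\,|\,Y\setminus P$ is a split of every $T|_{Y\cup\{x\}}$. An inner vertex is *active* for $x$ if $x$ joins none of its blocks.

NetCS compares blocks against one hybrid and one pivot. We instead use the two neighbors of a block as its pivots, which requires no knowledge of the hybrids.

▶ **Lemma 1.** *Let $u$ be an inner vertex of $B_Y$ with blocks $P_1,\dots,P_m$ in circular order. Choose any representatives $p_i\in P_i$, and let $x\notin Y$.*

*(a) The taxon $x$ joins $P_i$ if and only if $xp_i|p_{i-1}p_{i+1}$ is the only quartet displayed on these four taxa.*

*(b) If $u$ is active for $x$, then $x$ lies in a corner of $u$. Given a constant number of corners of $u$ that include this one, $O(1)$ queries identify it.*

An *address* of $x$ is either an edge of $B_Y$ to which $x$ attaches in every tree, or the corner containing $x$ at some vertex that is active for $x$. We store each inner vertex as an undirected cycle alternating between its edges and corners. Each edge stores one taxon from each of its sides.

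▶ **Lemma 2.** *Let $z\notin Y$ have a known address. Then $B_{Y\cup\{z\}}$ is obtained by attaching $z$ to a vertex $w$ formed as follows. If the address is an edge, $w$ subdivides it. If the address is a corner, the vertices active for $z$ form a path, which is contracted to $w$. The tree and its circular orders can be updated in $O(t+1)$ time and queries, where $t$ is the number of contracted edges.*

Call another taxon $x\notin Y$ *disturbed* by this insertion if its address is one of the following:

- the corner containing $z$ at a vertex active for $z$;
- a subdivided or contracted edge;
- the edge of one of the two blocks next to $\{z\}$ at $w$.

▶ **Lemma 3.** *The address of an undisturbed taxon remains valid, with corners in the same gap identified during contraction. For a disturbed taxon, a new address can be found in $O(1)$ time and queries. If this new address is an edge, then $z$ is an end of one of the two arcs that form its split.*

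**Algorithm 1** Randomized Circular Sorting.

1. Put the taxa in uniformly random order and build the star on the first three.
2. Give every other taxon an address using Lemma 1. At each edge and corner, keep a list of the taxa with that address.
3. For each remaining taxon in order, insert it using Lemma 2, and readdress the disturbed taxa using Lemma 3.

Growing a TOB by insertion and contraction is due to Frohn et al. [12], and the path contraction resembles a PC-tree update [15]. The address lists and their analysis follow randomized incremental geometry [9, 20]. Random insertion was used for binary trees in [7].

▶ **Theorem 1.** *Algorithm 1 is always correct and uses expected $O(n\log n)$ time and queries. For a planar network of any level, it returns the TOB and the circular order of every blob, from which a fitting order of $S$ is obtained in linear time. Finding the TOB requires $\Omega(n\log n)$ queries.*

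**Proof.** Correctness follows from Lemmas 1–3, together with (F2) and (F3). Each insertion creates at most two edges, so there are $O(n)$ contractions in total. When two corners are identified, we concatenate their lists and record the identification in a union–find structure. Looking up the address of the next taxon then takes $O(\log n)$ time. It remains to count disturbances.

Fix $x$, and let $Y_i$ consist of the first $i$ taxa. Condition on the set $Y_i$, with $x\notin Y_i$. The $i$th taxon $z$ is then uniform in $Y_i$. Every disturbance of $x$ at step $i$ is of one of three kinds.

1. The old address is a corner. Then $z$ is one of the two neighbors of $x$ in $\sigma|_{Y_i\cup\{x\}}$, which has probability $2/i$.
2. The new address is an edge. This edge depends only on $Y_i$ and $x$. By Lemma 3, $z$ is one of at most four ends of its arcs, which has probability at most $4/i$.
3. The address changes from an edge to a corner. Between any two such events there is an event of the first kind.

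Summing over $i$ shows that $x$ is disturbed $O(\log n)$ times in expectation.

Now draw the output tree in the plane, respecting its circular orders. The sides of any split of a displayed tree are unions of consecutive blocks at one vertex of the TOB. Hence the leaf order of the drawing fits.

Finally, all $2^{\Omega(n\log n)}$ binary trees are planar, and a query has a bounded number of possible answers. This gives the lower bound. ◀

### 3.2 Characterizing the Quarnet-Splits of a Network

To go beyond circular orders, we need to know which sets of quarnet-splits can occur.

▶ **Definition 1** (Coherence). *A* partial split *$A|B$ is an unordered pair of disjoint nonempty subsets of $S$. Its* support *is $A\cup B$. It* generates *all quartets $aa'|bb'$ with $a,a'\in A$ and $b,b'\in B$. Two partial splits are* nested *if their sides can be named $A|B$ and $A'|B'$ so that $A'\subseteq A$ and $B\subseteq B'$. A family is* coherent *if, for any two members, either they are nested or the support of one lies within a side of the other.*

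For splits with support $S$, coherence is ordinary compatibility.

For a vertex $v$ of a network $N$, let $C(v)$ be the set of taxa at or below $v$. Let $D(v)\subseteq C(v)$ consist of the taxa for which every directed path from the root passes through $v$. Let $\mathcal F(N)$ be the family of all pairs $D(v)\,|\,S\setminus C(v)$ with both sides nonempty.

▶ **Lemma 4.** *For every network $N$:*

*(a) $\mathcal F(N)$ generates exactly the quarnet-splits of $N$;*

*(b) $\mathcal F(N)$ is coherent;*

*(c) a taxon without hybrid ancestry lies in every support;*

*(d) every side is an arc of every order that fits the displayed trees.*

▶ **Lemma 5.** *In any coherent family, some taxon lies in every support.*

Let $\mathcal F$ be coherent, let $o$ lie in every support, and put $X=S\setminus\{o\}$. Any two sides that avoid $o$ are disjoint or contained one in the other (see the proof of Lemma 6). We can therefore number $X$ as $1,\dots,n-1$ so that these sides are intervals. In the *planar case*, where all sides are arcs of an order $\sigma$, we number along $\sigma$ starting after $o$. For $1\le i\le n-2$, define
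$$K_i=X\setminus\{x:\ \mathcal F\text{ generates } i,i+1\,|\,x,o\}.\tag{1}$$
For $a<b$, let $K(a,b)=K(b,a)$ be a largest set among $K_a,\dots,K_{b-1}$.

**Algorithm 2** Network Construction.

1. Create a root with the leaf $o$ as one child and a descending branch, labeled $X$, as the other. Throughout, the open branches are drawn from left to right and labeled by intervals that partition $X$.
2. For each $i$, in order of nonincreasing $|K_i|$:
   - Fork the branch containing $i$ and $i+1$ at a new vertex $v_i$, dividing its label between $i$ and $i+1$.
   - In the planar case, add an edge from the new right branch to its right neighbor, then from that branch to its right neighbor, and so on across the branches within $K_i$. Do the same leftward from the new left branch.
   - Otherwise, add an edge from the new right branch directly to every old open branch within $K_i$.
3. End each branch at the single taxon in its label.

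Each added edge subdivides the two branches that it connects, below all earlier vertices on them.

▶ **Lemma 6.** *(a) $\mathcal F$ generates $ab|cd$ if and only if $a,b\in X$ and $c,d\notin K(a,b)$, or the same holds with the two pairs exchanged.*

*(b) Algorithm 2 returns a network with outgroup $o$ and $O(n^2)$ vertices whose quarnet-splits are the quartets generated by $\mathcal F$.*

*(c) In the planar case, every $K_i$ is an interval, and the network is planar with boundary order $\sigma$.*

▶ **Theorem 2.** *A set of quartets on $S$ is the set of quarnet-splits of a network if and only if it is generated by a coherent family. It is the set of quarnet-splits of a planar network with boundary order $\sigma$ if and only if it is generated by a coherent family whose sides are arcs of $\sigma$. In both cases, the network can be chosen to have an outgroup.*

**Proof.** Necessity follows from Lemma 4 and (F3). For sufficiency, choose $o$ by Lemma 5 and apply Lemma 6. ◀

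In particular, every planar network displays the same quartets as some plane tree with edges added only between neighboring branches.

### 3.3 Reconstruction with an Outgroup

▶ **Theorem 3.** *Let $N$ be planar, of any level, and suppose that a taxon $o$ without hybrid ancestry is given. In expected $O(n\log n)$ time and queries, one can compute a circular order and $n-2$ intervals that determine all displayed quartets of $N$. From these, a planar network with outgroup $o$ and exactly the same displayed quartets can be written out in $O(n^2)$ time, with no further queries.*

**Proof.** Compute a fitting order $\sigma$ by Theorem 1. By Lemma 4, the family $\mathcal F(N)$, the taxon $o$ and the order $\sigma$ fall under the planar case of Lemma 6. Each $K_i$ is therefore an interval containing $i$ and $i+1$. By (1), one query tests membership in $K_i$, so two binary searches find its ends.

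By Lemma 6(a), these intervals determine the quarnet-splits, and hence the displayed quartets. Algorithm 2 produces a planar network with the same quarnet-splits. Since $\sigma$ fits both networks, they display the same quartets. ◀

### 3.4 Hybrid Ancestry

▶ **Definition 2** (Exposed taxon). *A taxon $x$ is* exposed *if there is a treelike set of four other taxa such that replacing any one of them by $x$ gives a non-treelike set.*

This is the pattern of a five-cycle with hybrid $x$ [6]. NetCS uses it to break ties, and Allman et al. [1, Lemma 4.1] use a five-taxon criterion for galled tree-child blobs with large cycles. We show that the test is complete for every network.

▶ **Theorem 4.** *Let $N$ be any network. If $x$ is exposed, then $x$ has hybrid ancestry in every network with the same quarnet-splits as $N$. If $x$ is not exposed, then $x$ is the outgroup of some network with the same quarnet-splits. When $N$ is planar, the latter network can be chosen planar and with the same displayed quartets.*

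**Proof.** Suppose that $x$ has no hybrid ancestry in some network with these quarnet-splits. By Lemma 4, each quarnet-split $ab|cd$ on other taxa is generated by a partial split whose support contains $x$. That partial split also generates $xa|cd$ or $ab|xc$, so $x$ is not exposed.

Now suppose that $x$ is not exposed. We claim that the members of $\mathcal F(N)$ whose support contains $x$ already generate all quarnet-splits. Lemma 6 with $o=x$ then gives the required network.

Let $A|B\in\mathcal F(N)$ generate $ab|cd$, with $a,b\in A$ and $x\notin A\cup B$. By symmetry, we may assume that $\{x,a,b,c\}$ is treelike. Its quartet is generated by a member $A'|B'$, where $A'$ contains two of $a,b,c$, and $B'$ contains the third together with $x$.

Neither support lies within a side of the other member, so the two members are nested. Since $x\notin A\cup B$, the side contained in $A$ or $B$ must be $A'$. Hence $a,b\in A'\subseteq A$ and $B\subseteq B'$. Thus $A'|B'$ generates $ab|cd$, as claimed. ◀

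Although a witness has only five taxa, finding one can be expensive. The upper bound below uses the following count.

▶ **Lemma 7.** *If $N$ is planar and level-$\ell$, its displayed trees restricted to any $Y\subseteq S$ have at most $(3\ell+3)|Y|$ distinct splits in total.*

▶ **Theorem 5.** *Consider planar level-$\ell$ networks, with no taxon known to be free of hybrid ancestry.*

*(a) All displayed quartets, all exposed taxa, and a planar network with the same displayed quartets can be found in polynomial time with expected $O(n\log n+n\min\{\ell,n\})$ queries. The algorithm need not know $\ell$.*

*(b) For $15\le\ell\le n$, deciding with success probability $2/3$ whether a given taxon is exposed requires $\Omega(n\ell)$ expected queries in the worst case, even if the TOB and all circular orders are given.*

*Consequently, determining all displayed quartets has query complexity $\Theta(n\log n+n\min\{\ell,n\})$.*

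**Proof.** (a) Compute a fitting order. Let $Y_0=S$, and form $Y_{t+1}$ by deleting $\lfloor|Y_t|/2\rfloor$ pairwise nonconsecutive taxa from $Y_t$. Stop when at most seven taxa remain, and query all four-taxon subsets of that last set.

We now work backward, finding the displayed splits on each $Y_t$. A nontrivial displayed split on $Y_t$ restricts to a displayed split on $Y_{t+1}$, and each of the latter has at most four extensions into two arcs of $Y_t$. A candidate whose arcs have ends $a,b$ and $c,d$ is displayed if and only if $ab|cd$ is displayed, so it costs one query.

By Lemma 7, the total is $O(\sum_t\min\{\ell+1,n\}|Y_t|)=O(n\min\{\ell+1,n\})$. The displayed splits on $S$ determine all displayed quartets, and hence the exposed taxa. By Theorems 2 and 4, some taxon is not exposed. As in the proof of Theorem 4, it can serve as $o$ in (1) and Algorithm 2.

(b) Let $m=\lfloor\ell/3\rfloor\ge5$. We first build two planar networks on $m$ circularly ordered taxa, each with at most $3m$ hybrids.

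The network $G_0$ has any prescribed outgroup. The other child of its root is the top vertex $w$ of a plane binary tree with $m-1$ open branches. Add a chain of edges between neighboring branches from the leftmost to the rightmost, and below it a chain from the rightmost to the leftmost.

If $a$ is to the left of $b$, one path from $w$ reaches $a$ through the leftmost branch and the first chain. Another reaches $b$ through the rightmost branch and the second chain. These paths share only $w$. Thus any vertex $v$ with $|D(v)|\ge2$ is $w$ or the root. By Lemma 4(a), $G_0$ has no quarnet-split.

The network $G_1$ depends on two disjoint pairs $\{a,b\}$ and $\{c,d\}$ of consecutive taxa. Take $c$ as the outgroup, so that $d$ is an end branch. Perform the construction of $G_0$ with $a,b$ on a single branch. Then fork this branch at a vertex $v$, and add chains outward from its two halves across all branches except that of $d$. Now $v=\mathrm{LSA}(\{a,b\})$, and $C(v)$ misses exactly $c,d$. Every other pair below $w$ still has two paths sharing only $w$. Hence $ab|cd$ is the only quarnet-split of $G_1$.

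Let $x$ be the given taxon. Fix a plane tree $B$ on $S$ with $q=\lfloor(n-2)/(m-2)\rfloor$ vertices of degree $m$ and all other inner vertices of degree 3. Root it at the pendant edge of $x$. Replace each degree-$m$ vertex by the part of $G_0$ from $w$ downward, with the parent edge playing the role of the outgroup. In the resulting network $N_0$, the taxon $x$ is not exposed.

Next, choose a degree-$m$ vertex $u$ and two disjoint pairs of consecutive blocks of $u$, none containing $x$. Root $B$ at a pendant edge in the block corresponding to $c$, and use $G_1$ at $u$ and $G_0$ at the other degree-$m$ vertices. This gives $M=q\binom{m-3}{2}=\Omega(n\ell)$ alternative networks. They are planar and level-$\ell$, and they have the same TOB and circular orders as $N_0$. In each of them, representatives of the four chosen blocks expose $x$.

An alternative answers a query differently from $N_0$ only if the query has one taxon in each of its four chosen blocks. A query therefore distinguishes $N_0$ from at most one alternative. When run on $N_0$, the algorithm must make a distinguishing query for each alternative with probability at least $1/3$. It thus makes at least $M/3$ queries in expectation.

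The final claim follows from (a), from (b) applied at level $\min\{\ell,n\}$, and from the lower bound in Theorem 1. ◀

### 3.5 Theoretical and Practical Considerations

To answer queries from gene trees, we use the property on which NetCS relies at level 1.

**(L)** In every non-treelike four-taxon set, the non-displayed quartet has the lowest qCF.

▶ **Lemma 8.** *Let $N$ be planar with generic parameters. Then (L) holds if every edge leaving a hybrid is a cut edge or has length at least $\ln(3/2)\approx0.41$ coalescent units.*

A network is galled when every edge leaving a hybrid is a cut edge. The lemma therefore covers all galled planar networks, including all level-1 networks, with no lower bound on branch lengths.

▶ **Corollary 1.** *Let $N$ be planar with generic parameters satisfying (L). Let $\pi$ be the smallest nonzero difference between two qCFs on the same four taxa. Suppose that we are given*
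$$k>\frac{8}{\pi^2}\ln\frac{n^4}{\epsilon}$$
*independent, error-free gene trees on $S$. With probability at least $1-\epsilon$, all queries can be answered correctly, each in $O(k)$ time after $O(nk)$ preprocessing. On this event, the TOB and the circular orders are found in expected $O(nk\log n)$ time, as are the intervals of Theorem 3 when $o$ is given. The algorithms of Theorems 1, 3 and 5(a) are statistically consistent.*

**Proof.** Put $\delta=\sqrt{\ln(n^4/\epsilon)/(2k)}$, so that $4\delta<\pi$. As in [11], Hoeffding's inequality and a union bound show that, with probability at least $1-\epsilon$, all $3\binom n4$ observed qCFs have error less than $\delta$.

If two observed values on a set differ by less than $2\delta$, return the third quartet. Otherwise, return the two most frequent quartets. This rule is correct by (F4) and (L). Constant-time lowest common ancestor queries [13] give the running time. The rule does not use $\pi$, and taking $\epsilon=1/k$ gives consistency. ◀

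The same rule identifies the quarnet-splits, and hence the exposed taxa, of any network with generic parameters. This requires neither planarity nor (L).

For circular orders, some condition like (L) is necessary. A triangle above the pair $a,b$ can make the displayed quartet $ab|cd$ the least likely [5, 6]. Add an edge of small inheritance probability from the pendant edge of $b$ to that of $c$. This gives a planar blob with order $(a,b,c,d)$ in which $ab|cd$ is still the least likely quartet. But a four-cycle with order $(a,c,b,d)$ has qCFs
$$\gamma\,(p,\,1-2p,\,p)+(1-\gamma)\,(p,\,p,\,1-2p)$$
for $(ab|cd,\ ac|bd,\ ad|bc)$, where $0<p<1/3$ and $0<\gamma<1$ can be chosen freely. These include every positive probability vector whose first entry is uniquely smallest.

The results have several limitations. Planarity is assumed and not tested. The network returned by Algorithm 2 is one representative of those with the same quartets; it need not be the true network or have the fewest hybrids. Theorem 4 concerns quartet topologies, and numerical qCFs may reveal more. The margin $\pi$ can be small in complicated networks. The algorithms have not been implemented or evaluated on estimated gene trees.

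## 4 Conclusions

The ease of blob reconstruction observed by Dai and Molloy extends well beyond level 1. For planar networks of any level, expected $O(n\log n)$ time suffices to find all circular orders from displayed quartets, and the TOB is found along the way. With an outgroup, the same order of queries recovers everything that the displayed quartets contain.

Hybrid ancestry behaves differently. Whenever quarnet-splits force it, five taxa witness the fact. Without an outgroup, however, finding those five taxa can take quadratically many queries, even in a planar network whose TOB is known. Natural next steps are to find a representative with the fewest hybrids and to make Algorithm 1 tolerate incorrect answers.

## References

1. E. S. Allman, C. Ané, H. Baños, and J. A. Rhodes. Beyond level-1: Identifiability of a class of galled tree-child networks. arXiv:2504.21116, 2025.
2. E. S. Allman, H. Baños, J. D. Mitchell, and J. A. Rhodes. The tree of blobs of a species network: identifiability under the coalescent. *J. Math. Biol.*, 86:10, 2023.
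3. E. S. Allman, H. Baños, J. D. Mitchell, and J. A. Rhodes. TINNiK: inference of the tree of blobs of a species network under the coalescent model. *Algorithms Mol. Biol.*, 19:23, 2024.
4. E. S. Allman, H. Baños, J. A. Rhodes, and K. Wicke. NANUQ+: a divide-and-conquer approach to network estimation. *Algorithms Mol. Biol.*, 20:14, 2025.
5. C. Ané, J. Fogg, E. S. Allman, H. Baños, and J. A. Rhodes. Anomalous networks under the multispecies coalescent: theory and prevalence. *J. Math. Biol.*, 88:29, 2024.
6. H. Baños. Identifying species network features from gene tree quartets under the coalescent model. *Bull. Math. Biol.*, 81:494–534, 2019.
7. D. G. Brown and J. Truszkowski. Fast error-tolerant quartet phylogeny algorithms. arXiv:1010.1866, 2010.
8. P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, 387–395, 1971.
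9. K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.
10. J. Dai, Y. Han, and E. K. Molloy. Quartet-based species tree methods enable fast and consistent tree of blobs reconstruction under the network multispecies coalescent. *bioRxiv*, 2025. doi:10.1101/2025.11.05.686850.
11. J. Dai and E. K. Molloy. Is level-1 blob reconstruction under the network multispecies coalescent easy? In *WABI 2026*, LIPIcs 390, article 1, 2026.
12. M. Frohn, N. Holtgrefe, L. van Iersel, M. Jones, and S. Kelk. Reconstructing semi-directed level-1 networks using few quarnets. *J. Comput. Syst. Sci.*, 152:103655, 2025.
13. D. Harel and R. E. Tarjan. Fast algorithms for finding nearest common ancestors. *SIAM J. Comput.*, 13:338–355, 1984.
14. N. Holtgrefe, E. S. Allman, H. Baños, L. van Iersel, V. Moulton, J. A. Rhodes, and K. Wicke. Distinguishing phylogenetic level-2 networks with quartets and inter-taxon quartet distances. *Bull. Math. Biol.*, 87:168, 2025. arXiv:2507.17308.
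15. W.-L. Hsu and R. M. McConnell. PC trees and circular-ones arrangements. *Theor. Comput. Sci.*, 296:99–116, 2003.
16. K. T. Huber, L. van Iersel, M. Jones, V. Moulton, and L. Veenema-Nipius. When are quarnets sufficient to reconstruct semi-directed phylogenetic networks? *Bull. Math. Biol.*, 87:136, 2025.
17. J. C. M. Keijsper and R. A. Pendavingh. Reconstructing a phylogenetic level-1 network from quartets. arXiv:1308.5206, 2013.
18. J. A. Rhodes, E. S. Allman, C. Ané, and H. Baños. Statistical inference of the tree of blobs of a phylogenetic network from quartet concordance factors. *bioRxiv*, 2026. doi:10.64898/2026.05.28.728501.
19. J. A. Rhodes, H. Baños, J. Xu, and C. Ané. Identifying circular orders for blobs in phylogenetic networks. *Adv. Appl. Math.*, 163, 2025. arXiv:2402.11693.
20. R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 37–67, 1993.
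21. C. Solís-Lemus and C. Ané. Inferring phylogenetic networks with maximum pseudolikelihood under incomplete lineage sorting. *PLOS Genet.*, 12:e1005896, 2016.

## A Supplemental Methods

### A.1 Circular Sorting

We repeatedly use the following observation.

**(∗)** If $x$ lies in the gap $\{y,y'\}$ of $Y$, then in every $T|_Y$ it attaches to an edge on the path from $y$ to $y'$.

Indeed, if that edge has split $A|B$, then both $A\cup\{x\}$ and $B\cup\{x\}$ are arcs. Hence $x$ has one neighbor in each side.

**Proof of Lemma 1.** (a) In $T|_Y$, consider the edge that cuts off $P_i$, and let $c$ be its end away from $P_i$. The other two subtrees at $c$ divide $Y\setminus P_i$ into two arcs. Each arc is a union of blocks, because $T|_Y$ refines $B_Y$. One therefore contains $P_{i-1}$, and the other contains $P_{i+1}$.

Thus $c$ is the median of $p_{i-1},p_i,p_{i+1}$. It follows that $T$ has the quartet $xp_i|p_{i-1}p_{i+1}$ exactly when $x$ attaches on the $P_i$ side of $c$. This holds for every $T$ exactly when $x$ joins $P_i$.

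(b) If both neighbors of $x$ were in one block, then $x$ would join that block by (∗). So $x$ lies in a corner, say between $P_j$ and $P_{j+1}$.

Query $x$ with all triples of representatives of the blocks at the candidate corners. Discard a corner if placing $x$ there would make a displayed quartet crossing. The true corner is never discarded. We show that every other corner is.

First consider the corner between $P_{j-1}$ and $P_j$. By (a), some quartet other than $xp_j|p_{j-1}p_{j+1}$ is displayed on these four taxa. The quartet $xp_{j-1}|p_jp_{j+1}$ is crossing in $\sigma$, so $xp_{j+1}|p_{j-1}p_j$ is displayed. It discards this corner. The corner between $P_{j+1}$ and $P_{j+2}$ is symmetric.

Now consider a corner between $P_i$ and $P_{i+1}$, where the four blocks are distinct. The two corners define a split with at least two blocks on each side. It is not a split of $B_Y$, so some $T|_Y$ lacks it.

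This tree cannot have the quartet $p_{j+1}p_i|p_{i+1}p_j$. A split inducing that quartet would have sides that are both arcs and unions of blocks, so it would be the missing split. Therefore $T$ has $p_jp_{j+1}|p_ip_{i+1}$. By (∗) applied to these four taxa, $T$ also has $xp_j|p_ip_{i+1}$, which discards the corner. ◀

**Proof of Lemma 2.** The case of an edge address is immediate, so suppose that the address is a corner. Contracting $T|_Y$ onto $B_Y$ maps the edge to which $z$ attaches to an edge or an inner vertex of $B_Y$. Call these images, over all $T$, the *sites* of $z$. If $z$ lies in the gap $\{y,y'\}$, then by (∗) all sites lie on the path from $y$ to $y'$. A vertex is active exactly when it is a site or separates two sites. The active vertices thus form a subpath.

Let an edge $e$ of $B_Y$ have split $A|B$. Then $z$ joins $A$ exactly when every site is $e$ or lies on the $A$ side of $e$. If both ends of $e$ are active, there are sites strictly on both sides, and the split has no extension common to all trees. Otherwise, there are sites strictly on one side only, namely the side containing the active path, and $z$ joins only that side. Every split of $B_{Y\cup\{z\}}$ other than $\{z\}|Y$ restricts to a split of $B_Y$. This proves the description of the new tree.

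To find the path, start at the address, a corner of $u$ between blocks $P$ and $P'$. Let $u'$ be the other end of the edge of $P$, and stop if $u'$ is a leaf. Since $z$ does not join $P$, it joins no block of $u'$ inside $P$. So $u'$ is active if and only if $z$ does not join its block $Y\setminus P$, which Lemma 1(a) tests.

If $u'$ is active, its corner containing $z$ is one of the two next to $Y\setminus P$, because the edge $uu'$ borders the gap of $z$. Lemma 1(b) identifies this corner. Continue through its other block until the path ends, and then do the same from $P'$.

To contract an edge of the path, splice the cycles at its two ends. Identify the two corners containing $z$ with each other, and identify the other two corners next to the edge with each other. Each identified pair sits in one gap, so the spliced cycle has the correct order. Finally, insert the block $\{z\}$ into its corner. Each of these steps takes constant time. ◀

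**Proof of Lemma 3.** If $x$ joins a side $P\ne\{z\}$ after the insertion, then it joined $P\setminus\{z\}$ before. We consider the two kinds of address in turn.

Suppose that the address of $x$ is a corner of $u$. If $u$ is not active for $z$, the insertion only adds $z$ to one block of $u$. The vertex remains active for $x$, and $x$ lies between the same representatives.

If $u$ is active for $z$, then every block of $w$ other than $\{z\}$ is contained in an old block of $u$, so $x$ does not join it. If $x$ and $z$ were in different corners of $u$, they are not neighbors, and $x$ does not join $\{z\}$ either. Then $w$ is active for $x$, and the old corner remains its address. If they were in the same corner, test whether $x$ joins $\{z\}$. If it does, its address is the pendant edge of $z$. If not, $w$ is active, and Lemma 1(b) chooses between the two corners next to $\{z\}$.

Now suppose that the address of $x$ is an edge $e$. Let $P^-$ and $P^+$ be the blocks next to $\{z\}$ at $w$. By the proof of Lemma 2, an edge of $B_Y$ to which $z$ attaches in some tree is subdivided, is contracted, or is the edge of $P^-$ or $P^+$. So if $x$ is undisturbed, $z$ never attaches to $e$, and $x$ still attaches to $e$ in every tree.

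If $x$ is disturbed, it can join no block of $w$ except $P^-$, $\{z\}$ or $P^+$, and it never attaches strictly inside any of these. Test the three blocks by Lemma 1(a). If $x$ joins one, the edge of that block is its address, and $z$ is an end of one of the arcs of that edge.

Otherwise $w$ is active for $x$. By (∗), $x$ lay in one of the two gaps bordered by $e$. One is the gap of $z$, which now holds the two corners next to $\{z\}$. The other holds the remaining corner of $w$ next to $e$, or the corner formed there by the contraction or subdivision. Lemma 1(b) chooses among these three corners. ◀

### A.2 Coherent Families

We need one observation about networks.

**(∗∗)** If $D(u)\cap C(v)\ne\emptyset$, then one of $u,v$ is at or below the other. If $v$ is at or below $u$, then every path from the root to $v$ contains $u$.

To see this, extend any path from the root to $v$ so that it ends at a taxon in the intersection. The extended path must contain $u$.

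**Proof of Lemma 4.** (a) For any choice of parents, the set of taxa remaining below $v$ contains $D(v)$ and is contained in $C(v)$. Every generated quartet is therefore a quarnet-split.

Conversely, let $(u,v)$ be the cut edge given by (F1). The component not containing the LSA contains $v$ and, say, $a,b$. Every path from the root to $a$ or $b$ passes through the LSA, and hence through this edge. A directed path from $v$ to $c$ or $d$ would lie in the subgraph of (F1) and bypass the cut edge. Thus $a,b\in D(v)$ and $c,d\notin C(v)$.

(b) If $u$ and $v$ are incomparable, then (∗∗) gives $D(u)\cap C(v)=D(v)\cap C(u)=\emptyset$, so their partial splits are nested. Otherwise, let $v$ be below $u$, so that $C(v)\subseteq C(u)$. If $D(u)\cap C(v)=\emptyset$, the support of the partial split of $u$ lies in $S\setminus C(v)$. If not, (∗∗) gives $D(v)\subseteq D(u)$, and the partial splits are nested.

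(c) There is only one path from the root to such a taxon. If it lies in $C(v)$, it therefore lies in $D(v)$.

(d) Give every hybrid strictly below $v$ a parent at or below $v$. The taxa remaining below $v$ are then exactly $C(v)$. Alternatively, give every hybrid that can be reached from the root avoiding $v$ a parent that can also be so reached. The taxa remaining below $v$ are then exactly $D(v)$. Both sets are sides of displayed splits, so they and their complements are arcs. ◀

**Proof of Lemma 5.** We may assume that the family is nonempty. Call a member *innermost* if neither of its sides contains the support of a member. By induction on size, every support contains the support of an innermost member. Any two innermost members are nested.

Choose an innermost member $A|B$, and the naming of its sides, to minimize $|A|-|B|$. For any other innermost member, nestedness leaves two possibilities. Either $A$ lies in one of its sides, or its sides satisfy $A'\subseteq A$ and $B\subseteq B'$. In the second case, minimality forces $A'=A$. Hence $A$ lies in every support. ◀

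**Proof of Lemma 6.** Write each member as $(D,C)$, where $D$ is the side avoiding $o$ and $C$ is the complement of the other side. Thus $D\subseteq C\subseteq X$. Add the member $(X,X)$, which preserves coherence and generates nothing. Since $o$ lies in every support, coherence says that any two members, in one of their two orders, satisfy one of
$$\text{(I) } D'\subseteq D,\ C'\subseteq C;\qquad \text{(II) } C'\subseteq C\setminus D;\qquad \text{(III) } D\cap C'=D'\cap C=\emptyset.$$
In particular, any two sets $D$ are disjoint or contained one in the other. Two members with the same $C$ must satisfy (I), and the one with the smaller $D$ is redundant. We may therefore assume that the sets $C$ are distinct. Checking (I)–(III) in both orders now gives:

**(†)** If $C'\cap D\ne\emptyset$, then either $C\subsetneq C'$, or both $C'\subseteq C$ and $D'\subseteq D$.

The members with $i,i+1\in D$ form a chain under (I). By (1), the least of them has $C=K_i$. Denote it by $(D_i,K_i)$. In the planar case, this shows that $K_i$ is an interval. We draw two consequences from (†).

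1. If exactly one of $r,r+1$ lies in $D_i$, then $K_i\subsetneq K_r$. Indeed, $K_r$ meets $D_i$, while $D_r\not\subseteq D_i$.
2. If exactly one of $r,r+1$ lies in $K_i$, then $K_i\subsetneq K_r$. Indeed, $K_i$ meets $D_r$, while $K_r\not\subseteq K_i$.

For (a), let $K_i$ be largest among $K_a,\dots,K_{b-1}$. By consequence 1, $D_i$ contains $a$ and $b$. Conversely, any $D$ containing $a,b$ contains $i,i+1$. So $(D_i,K_i)$ is the least member with $a,b\in D$, which proves (a).

By consequence 2, $K_i$ is a union of branch labels when step $i$ is performed, so Algorithm 2 is well defined. Its output is binary and acyclic, and it has $O(n^2)$ vertices. In the planar case, the added edges connect neighboring branches, which completes the proof of (c). For (b), we prove two claims about the output network.

*Claim A: $C(v_i)=K_i$.* The edges added at step $i$ give $C(v_i)\supseteq K_i$. For the reverse inclusion, suppose that a later step $j$ adds an edge from a branch inside $K_i$ to a branch outside it. Then $K_j\not\subseteq K_i$ and $|K_j|\le|K_i|$, so neither set contains the other. By (†), $K_i\cap D_j=\emptyset$, and hence $j,j+1\notin K_i$.

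In the general case, the edge starts on the branch containing $j+1$, which is a contradiction. In the planar case, suppose that the edge points right; the other direction is symmetric. The interval $K_i$ then lies between $j$ and the branch that the edge enters. Both lie in the interval $K_j$, so $K_i\subseteq K_j$, again a contradiction.

*Claim B: If $j$ is the first step with $K_j=K_i$, then $D_i\subseteq D(v_j)$.* Note that $D_j=D_i$. By consequence 1, the forks at the ends of $D_i$ precede step $j$. Every $r$ with $r,r+1\in D_i$ has $K_r\subseteq K_i$, so step $r$ does not precede step $j$. The branch forked at step $j$ is therefore labeled exactly $D_i$.

Suppose that step $j$ or a later step $r$ adds an edge entering a branch within $D_i$. Then $K_r$ meets $D_i$ and $|K_r|\le|K_i|$, so $D_r\subseteq D_i$ by (†). The edge starts on one of the two branches just created, or on a branch between them and its head. Since $D_i$ is an interval, it starts within $D_i$. Thus every path to $D_i$ passes through $v_j$.

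Now take $a<b$ in $X$, and let $i$ be the first step performed among $a,\dots,b-1$. Then $K_i=K(a,b)$ and $a,b\in D_i$. There are paths from $v_i$ to $a$ and to $b$ that share only $v_i$. So every vertex $v$ with $a,b\in D(v)$ is at or above $v_i$, and satisfies $C(v)\supseteq K(a,b)$. By the two claims, some such vertex has $C(v)=K(a,b)$.

Finally, only the root has both $o$ and another taxon in its set $D(v)$. Part (b) now follows from part (a) and Lemma 4(a). ◀

**Proof of Lemma 7.** Fix a fitting order. For a gap $g$ of $Y$, let $v_g$ be the LSA of its two taxa. Say that $g$ *sees* a gap $h$ if $C(v_g)$ contains a taxon of $h$.

Consider a nontrivial displayed split of $Y$ whose sides meet at the gaps $g,h$. The quartet that pairs the taxa of $g$ against those of $h$ is not a quarnet-split. By Lemma 4(a), $g$ and $h$ see each other. By (∗∗), we may name them so that $v_g$ is at or below $v_h$. Charge the split to $g$.

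Fix $g$, and let $W$ consist of $g$ and the other gaps of all splits charged to it. Every $h\in W$ satisfies $C(v_h)\supseteq C(v_g)$, so any two gaps of $W$ see each other. Suppose that $|W|\ge4$. Form $Z$ by choosing one taxon between each two consecutive gaps of $W$.

No four taxa of $Z$ are treelike. Otherwise, by Lemma 4, there would be a vertex $v$ for which the arcs $D(v)$ and $S\setminus C(v)$ each contain two taxa of $Z$. These arcs would contain gaps $h,h'\in W$, respectively. Then $v_h$ would be at or below $v$, and $h$ would not see $h'$.

It follows that the taxa of $Z$ lie in distinct blocks of one blob. Deleting the reticulation edges of that blob leaves at most $\ell+1$ trees. Four blocks attached to the same tree would give a treelike set, since that tree survives every choice of parents. Hence $|W|=|Z|\le3\ell+3$, a bound that also holds when $|W|\le3$.

Each gap is thus charged at most $3\ell+2$ times. Adding the at most $|Y|$ trivial splits gives the result. ◀

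### A.3 The Lowest Concordance Factor

The argument uses exchangeability of lineages, as in [2, 5].

**Proof of Lemma 8.** Let $a,b,c,d$ occur in this order on the boundary and form a non-treelike set. By symmetry and (F4), it suffices to show that
$$\Delta=\mathbb P(ab|cd)-\mathbb P(ac|bd)\ge0.$$
Visit the vertices in a fixed order, children before parents, and reveal which of the four lineages arrive at each. Stop at the first vertex $v$ at which two lineages arrive, and condition on the history so far.

The paths followed so far are disjoint except at $v$. They extend to a choice of parents under which exactly these two of the four taxa lie below $v$. By (F3), the pair is neither $\{a,c\}$ nor $\{b,d\}$. If it is $\{b,c\}$ or $\{a,d\}$, exchanging its two lineages swaps $ab|cd$ with $ac|bd$, so the conditional difference is zero.

Suppose that the pair is $\{a,b\}$; the case $\{c,d\}$ is symmetric. Follow the path upward from $v$ to the first vertex $v'$ that is a hybrid or is reached by a third lineage. Between $v$ and $v'$, the lineages $a,b$ travel together and alone. Condition further on $v'$ and on the history of $c,d$ until $v'$ is visited. This information is independent of the coalescence process of $a,b$ below $v'$. There are three cases.

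1. The lineages $c,d$ have coalesced. Then the gene quartet is $ab|cd$.
2. They have not coalesced, and one of them reaches $v'$. Either $a,b$ have coalesced, which gives $ab|cd$, or three lineages at $v'$ are exchangeable, which makes all three quartets equally likely.
3. They have not coalesced, and neither reaches $v'$. Then $v'$ is a hybrid, and only $a,b$ use the edge leaving it. This is not a cut edge, because the set is not treelike. So $a,b$ coalesce below $v'$ with probability at least $1-e^{-\ln(3/2)}=1/3$. If they do not, they remain exchangeable, and $ac|bd$ has probability at most $1/2$. The conditional difference is at least $\frac13-\frac23\cdot\frac12=0$.

The conditional difference is nonnegative in every case, so $\Delta\ge0$. ◀
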